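# Half the Connectivity Suffices for Constrained Shortest Path Tours on Bidirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constrained shortest path tour visits $N$ node subsets in a given order without exceeding the capacity of any arc. We ask how well connected a network must be for such a tour to exist, whatever the subsets are. On directed networks the answer is arc-connectivity $N-1$. We prove that on bidirected networks, where opposite arcs have equal capacities, it is $N/2+O(1)$. Edge-connectivity $\lceil N/2\rceil+89$ suffices for all large $N$, and a tour is then found in expected polynomial time, whereas $\lfloor N/2\rfloor$ is necessary. The optimal additive constant is left open.

The complexity of the problem changes at the same place. For every fixed $\varepsilon>0$, feasibility is **NP**-complete on bidirected networks of edge-connectivity at least $N/2-N^{\varepsilon}$, even with unit capacities and subsets of at most three nodes.

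**Keywords:** *Shortest path tours, Arc-disjoint paths, Edge-connectivity, Bidirected networks, Thin trees.*

## 1 Introduction

Ferone, Festa, Guerriero and Laganà [4] introduced the constrained shortest path tour problem ($\mathcal{CSPTP}$). It asks for a shortest walk that meets disjoint node subsets $T_1,\dots,T_N$ in this order and uses no arc more often than its capacity allows. Without capacities the problem is polynomial [6]. With them it is **NP**-complete, and it has been attacked by exact and heuristic methods [4, 5].

One motivation in [4] is the design of survivable networks in which an arc is lost once it has been used. A designer of such a network may not know the subsets in advance, and needs to know how much connectivity guarantees a tour. We study this question for two-way links, the usual model of a communication network.

A tour consists of $N-1$ legs. By Edmonds' branching theorem [3], any $k$ pairs of nodes in a $k$-arc-connected digraph can be joined by arc-disjoint paths (see also [19]). So connectivity $N-1$ suffices, and on directed networks this cannot be improved. For undirected graphs, where an edge may be used only once in total, Huck's theorem [11] routes $k$ pairs with edge-connectivity $k+2$. On bidirected networks, Jarry and Pérennes [12] studied arc-disjoint paths, and Foerster, Parham and Schmid [7] studied ordered waypoints (see also [1]). These works concern algorithms and complexity, and we know of no earlier guarantee substantially better than $N-1$.

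There is room for a factor of two, because a walk that leaves a node set must re-enter it before leaving again. Thus at most $\lfloor N/2\rfloor$ legs need to cross a cut in one direction. The cut condition is not sufficient for feasibility, even on a cycle. Nevertheless, this count gives the right answer up to an additive constant.

Our contributions, all for bidirected networks, are the following:

- edge-connectivity $\lceil N/2\rceil+O(1)$ guarantees a tour, and the same bound holds for several vehicles with $N$ stops in total;
- above this threshold a tour is found in expected polynomial time, with a length bound that is nearly tight in the worst case;
- for every fixed $\varepsilon>0$, feasibility is **NP**-complete when only edge-connectivity $N/2-N^\varepsilon$ is guaranteed.

The main new tool is a two-hub lemma: any $2k$ terminals of a $k$-edge-connected graph can be joined by edge-disjoint paths to just two nodes. We combine it with the sum-and-difference method for two-commodity flows [10, 18], the two-coloring used in Beneš networks [2], and a thin tree theorem of Klein, Olver and Yeoh [14].

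Section 2 defines the problem and states the results. Section 3 describes the algorithm, and Section 4 gives the extremal instances. Section 5 lists open questions. The formal proofs are collected in Appendix A.

## 2 Problem description

Let $G=(V,A,C)$ be a digraph with a length $c_{ij}\ge0$ and an integer capacity $u_{ij}\ge1$ on each arc. Let $T_1=\{s\},T_2,\dots,T_N=\{d\}$ be disjoint nonempty node subsets, with $N\ge2$. We use the following terms.

- A *tour* is a concatenation $P_1\oplus\dots\oplus P_{N-1}$, where the *leg* $P_h$ is a walk from $t_h\in T_h$ to $t_{h+1}\in T_{h+1}$. The nodes $t_h$ are its *representatives*.
- A family of walks is *feasible* if together they use each arc $(i,j)$ at most $u_{ij}$ times.
- $G$ is *bidirected* if $(i,j)\in A$ implies $(j,i)\in A$ and $u_{ji}=u_{ij}$. Lengths need not be symmetric.
- For bidirected $G$, let $H$ be the undirected multigraph with $u_{ij}$ parallel edges between $i$ and $j$. Walks are feasible when they can use each edge of $H$ at most once in each direction.
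- $\delta(S)$ is the number of edges of $H$ with exactly one end in $S$. The network is *$K$-edge-connected* if $\delta(S)\ge K$ whenever $\emptyset\ne S\ne V$.

Let $\kappa(N)$ be the least $K$ such that every instance with $N$ subsets on a $K$-edge-connected bidirected network has a feasible tour.

As an example, take the bidirected cycle on the nodes $1,\dots,5$ with unit capacities, and visit the nodes in the order $1,3,5,2,4$. Every cut has two arcs in each direction, and at most two legs need to cross it in that direction. However, a clockwise leg takes two of the five clockwise arcs, and a counterclockwise leg takes three of the other five. At most three of the four legs fit, so $\kappa(5)\ge3$.

**Theorem 1** *There is an absolute constant $\gamma$ with the following property. On a bidirected network of edge-connectivity at least $\lceil N/2\rceil+\gamma$, every choice of representatives admits a feasible tour, which can be found in expected polynomial time. For all sufficiently large $N$, $\gamma$ can be replaced by $89$. Moreover,*
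$$\lfloor N/2\rfloor\le\kappa(N)\le\lceil N/2\rceil+\gamma .$$

The upper bound is a special case of a result on arc-disjoint paths. A *demand* is an ordered pair of nodes. The *imbalance* of a list of demands is
$$\Delta=\sum_{v\in V}\max\{0,\ \mathrm{out}(v)-\mathrm{in}(v)\},$$
where $\mathrm{out}(v)$ and $\mathrm{in}(v)$ count the demands that start and end at $v$.

**Theorem 2** *Consider $m$ demands of imbalance $\Delta$, and let $k=\lceil (m+\Delta)/2\rceil$. On a $(k+\gamma)$-edge-connected bidirected network, feasible walks joining all the demands exist and can be found in expected polynomial time. For all sufficiently large $k$, $\gamma$ can be replaced by $89$.*

For $p$ vehicles with $N$ stops in total, we have $m=N-p$ and $\Delta\le p$, so $k\le\lceil N/2\rceil$. Theorem 2 therefore interpolates between unrelated pairs, where it gives Edmonds' bound up to a constant, and a single tour, where it halves that bound.

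The additive constant disappears if the traffic may be split into halves.

**Theorem 3** *On an $\lceil N/2\rceil$-edge-connected bidirected network, every choice of representatives admits two tours that together use each arc $(i,j)$ at most $2u_{ij}$ times. For even $N$ the connectivity cannot be lowered.*

The next result controls the length. Let $U=\sum_{(i,j)\in A}u_{ij}c_{ij}$.

**Corollary 4** *On a $K$-edge-connected bidirected network with $K\ge\lceil N/2\rceil+\gamma$, a feasible tour of length at most $(\lceil N/2\rceil+\gamma+10)\,U/K$ can be found in expected polynomial time.*

Some instances require length $\frac{N-1}{2}\,U/K$ even when capacities are ignored (Section 4.1). Slightly below the threshold, the problem becomes hard.

**Theorem 5** *For every fixed $\varepsilon>0$, deciding whether a feasible tour exists is **NP**-complete on bidirected networks with unit capacities, $|T_h|\le3$ for all $h$, and edge-connectivity at least $N/2-N^\varepsilon$.*

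The proofs of these five statements are in Appendix A.

## 3 Solution approach

If every stop is joined to one hub by its own undirected path, each leg can run into the hub along one path and out along the next. By Menger's theorem this works for $K$ stops on a $K$-edge-connected network. To serve almost $2K$ stops, we use two hubs and group the stops in pairs.

### 3.1 Choosing two hubs

The choice rests on an inequality for cuts. Its case $r=3$ follows from the three-set inequality used in the theory of splitting off [15].

**Lemma 6** *Let $H$ be $k$-edge-connected. Let $A_1,\dots,A_r$, $r\ge2$, be node sets with a common node, such that each contains a node lying in none of the others. Then*
$$\sum_{i=1}^r\delta(A_i)\ge 2(r-1)k .$$

**Lemma 7 (two hubs)** *Let $H$ be $k$-edge-connected, and let $\mu:V\to\mathbb R_{\ge0}$ satisfy $\mu(V)=2k$. For every node $a$ there is a node $b$, possibly equal to $a$, such that*
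$$\mu(S)\le\delta(S)\qquad\text{for all } S\subseteq V\setminus\{a,b\}.$$

The mass $2k$ is best possible. In a cycle with $k/2$ parallel edges on each link, any two nodes have only $2k$ edges entering them.

### 3.2 Routing through the hubs

Lemma 7 lets each of $k$ locations send two units to the set $\{a,b\}$. The next lemma sends one unit to each hub, and also one unit back from each.

**Lemma 8** *Let $H$ be $k$-edge-connected, and let $z_1,\dots,z_k$ be nodes, not necessarily distinct. In polynomial time one can find nodes $a,b$ and a feasible family of $4k$ paths*
$$z_i\to a,\qquad a\to z_i,\qquad z_i\to b,\qquad b\to z_i\qquad(i=1,\dots,k).$$

### 3.3 Pairing the stops

We merge $2k$ stops into $k$ locations along a spanning tree whose removal barely affects the connectivity. To find the tree, we first shrink the network by splitting off, as is customary in work on edge-disjoint paths.

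**Lemma 9** *Let $K\ge4$ be even, let $H$ be $K$-edge-connected, and let $Z\subseteq V$ with $|Z|\ge2$. In polynomial time one can find a $K$-edge-connected multigraph $H'$ with $Z\subseteq V(H')\subseteq V$ and $|V(H')|\le4|Z|$, whose edges represent edge-disjoint trails of $H$ with the same ends.*

**Lemma 10** *There is a constant $K_0$ such that, for $K\ge K_0$, every $K$-edge-connected multigraph with at most $8K$ nodes has a spanning tree whose removal leaves it $(K-88)$-edge-connected. The tree can be found in expected polynomial time.*

Two recent preprints [17] prove the strong thin tree conjecture and give a deterministic construction. They can replace Lemmas 9 and 10, which makes our algorithm deterministic, with an unspecified constant in place of $89$. Our proofs do not rely on them.

### 3.4 The complete algorithm

Figure 1 summarizes the method for large $k$.

```
1: function TwoHubRouting(H, demands)
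2:     add demands until they are balanced and form 2k stops
3:     shrink H to H'                                   (Lemma 9)
4:     find a removable spanning tree F of H'           (Lemma 10)
5:     pair the stops by edge-disjoint paths of F
6:     place the i-th pair at the node z_i of one of its stops
7:     find hubs a, b and 4k paths in H' - F            (Lemma 8)
8:     color the demands red and blue, so that one demand of each
           color enters and one of each color leaves every pair
9:     route red demands through a and blue demands through b
10:    add the tree paths and expand the edges of H' into trails
11: end function
```

Figure 1: Routing through two hubs.

## 4 Extremal instances

Our results are worst-case statements, and we report no experiments. The following families show the limits of the guarantees.

### 4.1 Two complete graphs

Join two large complete graphs by a matching of $K$ edges, all with unit capacity, and let singleton subsets alternate between them. The network is $K$-edge-connected, and $\lfloor N/2\rfloor$ legs go from the first side to the second. Hence $\kappa(N)\ge\lfloor N/2\rfloor$, and the same bound holds for split traffic.

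Now give length $1$ to the matching arcs and length $0$ to all others. Then $U=2K$, and every tour has length at least $N-1=\frac{N-1}2\,U/K$.

### 4.2 Rings

*One-way rings.* Take a directed cycle on $N$ nodes with capacity $K$, and visit its nodes in reverse order. Each leg must use all arcs but one, so some arc is used by all $N-1$ legs. Thus $K\ge N-1$ is necessary, even on Eulerian digraphs.

*Failure of the cut condition.* Let $K$ be even and $N=2K+1$. Take the bidirected cycle on $\mathbb Z_N$ with capacities $K/2$, and let $T_h=\{hK \bmod N\}$. Each leg takes at least $K$ clockwise arcs or at least $K+1$ counterclockwise arcs. The total capacity in each direction is $K^2+K/2$. So at most $K+(K-1)$ of the $2K$ legs fit. Together with Section 4.1, this gives $\kappa(N)\ge\lceil N/2\rceil$ whenever $N\not\equiv3\pmod4$.

*The need for look-ahead.* Consider a deterministic rule that fixes each leg before learning the next stop. For even $K$, take a bidirected cycle with $2^{K+1}+1$ nodes and capacities $K/2$.

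An adversary maintains a subpath $I$ with no earlier stop in its interior. Initially $I$ has $2^{K+1}$ links. The next stop is the midpoint of $I$. The leg to it must traverse one half of $I$, and this half becomes the new $I$.

After $K+1$ legs, one link has been crossed $K+1$ times, which exceeds the total capacity of its two arcs. So such rules can fail at connectivity $N-2$.

## 5 Conclusions and future work

On bidirected networks, the connectivity that guarantees a constrained tour is $N/2+O(1)$, and feasibility is **NP**-complete slightly below that value. The additive constant is large and comes entirely from the tree used to pair the stops. We have not determined its optimal value.

In view of Theorem 3, we conjecture that $\kappa(N)\le\lceil N/2\rceil$. It is also open whether Theorem 1 holds when only the representatives are highly connected to each other, and whether Theorem 5 holds for singleton subsets.

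## Appendix A

We use the following results, besides standard facts on network flows and Gomory–Hu trees [8].

**(S) Splitting off** [15, 16]. To split off the edges $xv$ and $vy$ is to replace them by $xy$; loops are discarded. If $v$ has degree at least $4$ and meets no bridge, some pair at $v$ can be split off without changing the local edge-connectivity between any two other nodes. If $v$ has even degree and the other nodes are pairwise $K$-edge-connected, $K\ge2$, then all edges at $v$ can be split off in pairs so that those nodes remain pairwise $K$-edge-connected. Both operations take polynomial time.

**(R) Random sampling** [13]. There is an absolute constant $c_0$ with the following property. Let $0<\eta<1$, and keep each edge of a $K$-edge-connected multigraph on $n\ge2$ nodes independently with probability $p$. If $pK\ge c_0\eta^{-2}\ln n$, then with probability at least $1/2$ every cut $S$ keeps between $(1-\eta)p\,\delta(S)$ and $(1+\eta)p\,\delta(S)$ edges.

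**(T) Thin trees** [14, Theorem 1.1]. In a connected multigraph with minimum cut $\lambda$, one can find in polynomial time a spanning tree with at most $88$ edges in every cut of size less than $\frac{41}{40}\lambda$.

**(G) Rounding** [9, Theorem 2.1]. Let $y\ge0$ be edge values that sum to at least the integer $K'$ across every cut, and let nonnegative edge costs be given. In polynomial time one can round each $y_e$ up or down to an integer, without increasing the total cost, so that every cut has value at least $K'-10$.

### Proof of Lemma 6

For a node $v$, let $I(v)=\{i: v\in A_i\}$. Define
$$B_i=\{v: I(v)=\{i\}\}\quad(1\le i\le r),\qquad L_j=\{v:|I(v)|\ge j\}\quad(3\le j\le r).$$
Each $B_i$ is nonempty and misses the common node. Each $L_j$ contains the common node and misses $B_1$. So each of these $2r-2$ sets defines a cut with at least $k$ edges, and it suffices to prove
$$\sum_{i=1}^r\delta(A_i)\ \ge\ \sum_{i=1}^r\delta(B_i)+\sum_{j=3}^r\delta(L_j).$$

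Consider an edge $xy$, and put $\alpha=|I(x)|$ and $\beta=|I(y)|$, where $\alpha\le\beta$. Its contribution to the left side is $|I(x)\,\triangle\, I(y)|\ge\beta-\alpha$. Its contribution to the right side is:

- at most $\beta-\alpha$, if neither $\alpha$ nor $\beta$ equals $1$;
- $1=\beta-\alpha$, if $\alpha=0$ and $\beta=1$;
- $1+(\beta-2)=\beta-\alpha$, if $\alpha=1$ and $\beta\ge2$;
- exactly $|I(x)\,\triangle\, I(y)|$, if $\alpha=\beta=1$.

Summing over all edges gives the inequality. ∎

### Proof of Lemma 7

Suppose that no $b$ works. For every $b$, take a set $S\subseteq V\setminus\{a,b\}$ with $\mu(S)>\delta(S)$. Its complement $X$ contains $a$ and $b$ and satisfies
$$\delta(X)+\mu(X)<2k. \tag{1}$$

These complements cover $V$. Choose an inclusion-minimal subfamily $A_1,\dots,A_r$ that still covers $V$. The set $V$ itself violates (1), so $r\ge2$. All the $A_i$ contain $a$, and by minimality each contains a node lying in none of the others. Lemma 6 gives
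$$\sum_{i=1}^r\bigl(\delta(A_i)+\mu(A_i)\bigr)\ \ge\ 2(r-1)k+\mu(V)\ =\ 2rk,$$
which contradicts (1). ∎

### Proof of Lemma 8

Fix a reference direction on every edge of $H$. A *flow* is an integer vector indexed by the edges, and its divergence at a node is the net outflow there. For an integer vector $\theta$ of total zero, a flow with values in $\{0,\pm1\}$ and divergence $\theta$ exists if and only if $|\theta(S)|\le\delta(S)$ for all $S$.

Let $\zeta(v)$ be the number of indices $i$ with $z_i=v$. Apply Lemma 7 to $\mu=2\zeta$ and any node $a$, obtaining $b$. We claim that there are flows $f$ and $g$ with values in $\{0,\pm1\}$ and
$$\operatorname{div}f=2\zeta-k\mathbf 1_a-k\mathbf 1_b,\qquad \operatorname{div}g=k\mathbf 1_a-k\mathbf 1_b .$$

The flow $g$ exists by $k$-edge-connectivity. For $f$, we check the cut condition in three cases.

- If $S$ contains neither hub, the condition is Lemma 7.
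- If $S$ contains both hubs, it is Lemma 7 for the complement of $S$.
- If $S$ separates the hubs, then $|2\zeta(S)-k|\le k\le\delta(S)$.

A suitable $b$ is found by one maximum flow computation for each candidate.

Put $\varphi=f-g$ and $\psi=f+g$. Then
$$\operatorname{div}\varphi=2(\zeta-k\mathbf 1_a),\qquad\operatorname{div}\psi=2(\zeta-k\mathbf 1_b).$$
Call an edge *odd* if $\varphi_e$ is odd; this happens exactly when $\psi_e$ is odd. Since $\operatorname{div}\varphi$ is even, every node meets an even number of odd edges. Orienting the odd edges along cycles gives a flow $w$ of divergence zero, equal to $\pm1$ on odd edges and to $0$ elsewhere.

The four vectors
$$\frac{w+\varphi}2,\qquad\frac{w-\varphi}2,\qquad\frac{-w+\psi}2,\qquad\frac{-w-\psi}2$$
are therefore integral. Their divergences are $\zeta-k\mathbf 1_a$, its negative, $\zeta-k\mathbf 1_b$, and its negative. We check the load on an edge $e$.

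- If $e$ is not odd, then $w_e=0$ and $(\varphi_e,\psi_e)$ is $(0,0)$, $(\pm2,0)$ or $(0,\pm2)$. The four values are all zero, or they are $1,-1,0,0$ in some order.
- If $e$ is odd, then $w_e,\varphi_e,\psi_e\in\{\pm1\}$. The first two values are $w_e$ and $0$ in some order, and the last two are $-w_e$ and $0$ in some order.

Thus the four flows together use each edge at most once in each direction. Decomposing them into paths and discarding cycles gives the required family. A path from a node to itself is empty. ∎

### Proof of Lemma 9

Apply the following operations for as long as possible.

1. Delete an edge, if the graph remains $K$-edge-connected.
2. At a node outside $Z$ of degree at least $K+2$, split off one pair using (S).
3. At a node outside $Z$ of degree $K$, split off all edges using (S), and delete the node.

Each operation preserves $K$-edge-connectivity and decreases the number of edges. At all times the edges represent edge-disjoint trails of $H$. In the final graph $H'$, every node outside $Z$ has degree $K+1$, and every edge lies in a cut of size $K$.

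Take a Gomory–Hu tree of $H'$ and contract its edges of weight greater than $K$. The result is a tree $\mathcal T$ whose nodes are classes of nodes of $H'$. Each edge of $\mathcal T$ defines a cut of $H'$ of size $K$. The ends of any edge of $H'$ have local edge-connectivity $K$, so they lie in different classes.

Suppose that a class $W$ has degree $j\le2$ in $\mathcal T$ and misses $Z$. Its complement is a disjoint union of $j$ sets, each with cut size $K$. So $\delta(W)$ is even and at most $2K$. On the other hand, $\delta(W)=|W|(K+1)$, because no edge lies inside $W$. Since $K+1$ is odd, $|W|$ is even, and hence $\delta(W)\ge2K+2$. This is a contradiction.

Therefore at most $|Z|$ classes have degree at most $2$. A tree has fewer nodes of degree at least $3$ than leaves, so $\mathcal T$ has fewer than $2|Z|$ edges. Every edge of $H'$ lies in one of the corresponding cuts, whence $|E(H')|\le2|Z|K$. All degrees are at least $K$, so $|V(H')|\le4|Z|$. ∎

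### Proof of Lemma 10

Apply (R) with $p=1/100$ and $\eta=1/200$. Its hypothesis holds for large $K$ because $n\le8K$. Suppose that the sample satisfies its conclusion. The minimum cut of the sample is then $\lambda\ge\frac{199}{200}pK$. Let $F$ be the spanning tree of the sample given by (T).

If $\delta(S)\le\frac{81}{80}K$, the number of sampled edges in the cut is at most
$$\tfrac{201}{200}\cdot\tfrac{81}{80}\,pK\ <\ \tfrac{41}{40}\cdot\tfrac{199}{200}\,pK\ \le\ \tfrac{41}{40}\lambda .$$
So $F$ has at most $88$ edges in this cut, and at least $K-88$ edges remain.

If $\delta(S)>\frac{81}{80}K$, the number of edges of the cut that were not sampled is at least
$$\left(1-\tfrac{201}{20000}\right)\tfrac{81}{80}\,K\ >\ K,$$
and none of them belongs to $F$.

Each attempt succeeds with probability at least $1/2$, and success can be checked by a minimum cut computation. We repeat until an attempt succeeds. ∎

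### Proof of Theorem 2

Put $\gamma=\max\{89,K_0\}$. Capacities larger than $k+\gamma$ can be lowered to that value, so $H$ has polynomial size.

Add $\Delta$ demands so that $\mathrm{in}(v)=\mathrm{out}(v)$ at every node. If the total is odd, add a demand from one of their ends to itself. There are now $2k$ demands. At each node, match the demands ending there with those starting there, and call each matched couple a *stop* at that node. This gives $2k$ stops, each ending one demand and starting one demand.

Let $Z$ be the set of nodes carrying stops. We may assume $|Z|\ge2$, since otherwise there is nothing to route.

*Case $k<K_0$.* The network is $2k$-edge-connected. By Menger's theorem, the stops can be joined to one node $a$ by $2k$ edge-disjoint paths. Route each demand to $a$ along the path of its first stop, and away from $a$ along the path of its second stop. Each path is used once in each direction.

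*Case $k\ge K_0$.* Here we use only $(k+89)$-edge-connectivity. Let $K$ be the even number among $k+88$ and $k+89$. Lemma 9 gives a $K$-edge-connected graph $H'$ with at most $4|Z|\le8K$ nodes. Lemma 10 gives a spanning tree $F$ such that $H'-F$ is $k$-edge-connected.

Root $F$ and process its nodes from the leaves upwards. At each node, pair as many as possible of the unpaired stops located there or passed to it. Pass the remaining stop, if any, to the parent. The number of stops is even, so none remains at the root. Each edge of $F$ carries at most one stop. We obtain $k$ pairs $\{x_i,y_i\}$ of stops, joined by edge-disjoint paths $Q_i$ of $F$.

Let $z_i$ be the node of $x_i$. Apply Lemma 8 to $H'-F$ and $z_1,\dots,z_k$.

Form a bipartite multigraph on the symbols $i^{\rm out}$ and $i^{\rm in}$, $1\le i\le k$. A demand from a stop of pair $i$ to a stop of pair $j$ gives an edge $i^{\rm out}j^{\rm in}$. This multigraph is $2$-regular, so it splits into a red and a blue perfect matching.

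Route a red demand from pair $i$ to pair $j$ along $z_i\to a\to z_j$, and a blue one along $z_i\to b\to z_j$. Each of the $4k$ paths of Lemma 8 is used exactly once.

It remains to reach the stops $y_i$. The one demand starting at $y_i$ first follows $Q_i$ to $z_i$. The one demand ending at $y_i$ finishes by following $Q_i$ from $z_i$. Thus each $Q_i$ is used once in each direction, and all the walks are feasible in $H'$.

Finally, expand the edges of $H'$ into their trails in $H$, and discard the added demands. ∎

### Proof of Theorem 1

The demands $(t_h,t_{h+1})$, $1\le h<N$, have $m=N-1$ and $\Delta=1$. Apply Theorem 2 with $k=\lceil N/2\rceil$ and concatenate the walks. The lower bound on $\kappa(N)$ is proved in Section 4.1. ∎

### Proof of Theorem 3

Doubling every edge of $H$ gives an $N$-edge-connected multigraph. Apply Lemma 8 to it with $k=N$ and $z_h=t_h$. The first tour routes every leg through $a$, and the second routes every leg through $b$. Section 4.1 shows that the connectivity cannot be lowered for even $N$. ∎

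### Proof of Corollary 4

Let $K'=\lceil N/2\rceil+\gamma+10$. Every feasible tour has length at most $U$, so Theorem 1 settles the case $K\le K'$.

Otherwise, give the link $ij$ the cost $c_{ij}+c_{ji}$ and the value $y_{ij}=(K'/K)u_{ij}$. Result (G) yields symmetric integer capacities $u'_{ij}\le\lceil y_{ij}\rceil\le u_{ij}$. Their total cost is at most $K'U/K$, and they define an $(\lceil N/2\rceil+\gamma)$-edge-connected network. Apply Theorem 1 to this network. The length of the resulting tour is at most that total cost. ∎

### Proof of Theorem 5

Membership in **NP** is clear. We reduce from 3-SAT through an interval selection problem, a familiar intermediate step in scheduling. Let the formula have $\nu$ variables and $\ell$ clauses.

*Step 1: intervals.* Take a path, called the *line*, with left end $L$ and right end $R$. It has one *block* of $\ell$ consecutive links for each of the $2\nu$ literals, and a *separator* link between consecutive blocks. We define *jobs*, each with at most three intervals as options.

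- The options of a variable are the blocks of its two literals.
- The options of clause $j$ are the $j$-th links of the blocks of its literals.

The formula is satisfiable if and only if one can choose an option for each job so that no two chosen options share a link. Indeed, each variable takes the block of its false literal, and each clause takes a link in the block of a true literal.

*Step 2: a tour on the line.* For the moment, allow the subsets to overlap. Consider a job with options $[y_1,x_1],\dots,[y_r,x_r]$, listed from left to right. They lie in different blocks. Put $X=\{x_1,\dots,x_r\}$ and $Y=\{y_1,\dots,y_r\}$. The *round* of this job is the sequence
$$\{L\},\ X,Y,\ X,Y,\ \dots,\ X,Y,\ \{R\},$$
with $r$ copies of $X,Y$.

Concatenate the rounds of all jobs. Add empty rounds $\{L\},\{R\}$ until there are $M\ge\nu+\ell$ rounds, and finish with $\{L\}$. Then $N=2M+1+B$, where $B\le4\nu+6\ell$. Give capacity $M$ to the separators and $M+1$ to the links in blocks, in both directions.

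Suppose that a feasible tour exists. Its $M$ legs from $R$ to $L$ cross every link leftwards at least $M$ times. Hence the other legs never cross a separator leftwards, and together they cross each block link leftwards at most once.

Within the round of a job, the option index of successive representatives therefore never decreases. There are only $r$ indices, so the index cannot increase on all $r$ legs from $X$ to $Y$. One such leg thus goes from $x_i$ to $y_i$ for some $i$, and crosses all of option $i$ leftwards. The options obtained in this way for different jobs share no link.

Conversely, suppose that disjoint options are given, and that a job uses option $i$. In its $j$-th copy of $X,Y$, choose the representatives
$$(x_j,y_{j+1})\ \text{ if } j<i,\qquad (x_i,y_i)\ \text{ if } j=i,\qquad (x_{j-1},y_j)\ \text{ if } j>i .$$
The only leftward move within this round is from $x_i$ to $y_i$. So all leftward capacities are respected. A closed walk on a path uses each link equally often in both directions, so the rightward capacities are respected too.

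*Step 3: unit capacities and disjoint subsets.* Replace each node of the line by a complete bidirected graph on $4(M+1)+2N$ nodes. Replace each link of capacity $u$ by a matching of $u$ edges between the two complete graphs. Represent each occurrence of a line node in a subset by its own node in the corresponding complete graph. All capacities are now $1$, and the subsets are disjoint and have at most three nodes.

A feasible tour in this network projects to a feasible tour on the line.

Conversely, take a feasible tour on the line, and assign distinct matching arcs to its link traversals. Inside each complete graph, at most $2(M+1)+N$ connections between entry nodes, representatives and exit nodes remain to be made. At least that many nodes of the complete graph lie in no subset and on no matching edge. Route each connection by two arcs through a different such node. No arc is repeated.

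Every cut either splits a complete graph or contains a whole matching, so the network is $M$-edge-connected. Choose $M=\max\{\nu+\ell,\lceil(B+1)^{1/\varepsilon}\rceil\}$. The construction has polynomial size for fixed $\varepsilon$, and
$$M=\frac N2-\frac{B+1}2\ \ge\ \frac N2-N^\varepsilon .$$
∎
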